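# Net Survival with an Unknown Copula: Rates and False Certainty under Mixture Hazard Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the theorem of Cox and Tsiatis, competing risks data determine neither the copula of the latent failure times nor their marginal, or net, survival functions. We show that posterior uncertainty about net survival can nevertheless vanish when the marginal hazards are kernel mixtures of hierarchical completely random measures, and we determine where the posterior goes. We work on a bounded time window, without covariates, and with an unknown copula subject to a smoothness condition.

For pure jump marginal hazards of activity index $\alpha\in(0,1)$, bounded away from zero and infinity, the minimax rate for net survival is $n^{-(1-\alpha)/3}$ up to logarithmic factors. For generalized gamma mixtures with Dykstra–Laud or rectangular kernel, the posterior contracts at a polynomial rate at prior-almost every truth.

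Smooth true hazards lead to a different outcome. For a truncated Dykstra–Laud prior and a compactly supported copula prior satisfying a nondegeneracy condition, the posterior of the copula obeys a large deviation principle with speed $n^{1/3}(\log n)^{2/3}$ and an explicit rate function. Among observationally equivalent copulas, it selects those with the flattest increasing marginal hazards. In a class of Clayton models it becomes certain of independence, whatever the true dependence. An arbitrarily small Brownian factor in the hazards prevents the collapse of the copula posterior at prior-almost every truth.

## 1 Introduction

A subject exposed to $D$ causes of failure can be described by latent times $Y_1,\dots,Y_D$, of which only the minimum $T$ and its index $\Delta$ are recorded. The *net survival function* of cause $\delta$ is $t\mapsto\mathbb P(Y_\delta>t)$. It is the target when one asks what would happen if the other causes were removed, or when those causes represent informative dropout. It also depends on the association among the latent times, which is never observed.

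### 1.1 Approaches to dependent competing risks

Cox (1959) and Tsiatis (1975) proved that the law of $(T,\Delta)$ can always be reproduced by independent latent times, and Peterson (1976) gave sharp bounds on net survival. Point identification has been obtained by assuming a known copula (Zheng and Klein, 1995), by using covariates (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Tedesco, 2026), or by combining a structured copula with one or more parametric margins (Czado and Van Keilegom, 2023; Wang, 2023). Gueye et al. (2026) use max-stable copulas and recorded ties.

A Bayesian alternative is to assign priors to both the copula and the margins, and let the posterior express what remains unknown. In finite-dimensional problems the posterior typically stays spread over the identified set (Poirier, 1998; Moon and Schorfheide, 2012). Infinite-dimensional priors can behave differently. Florens and Simoni (2021) show that Dirichlet and Gaussian process priors can identify a hyperparameter almost surely, and Linero (2021) shows that independent priors can be dogmatic about selection bias. These works, together with the inconsistency example of Diaconis and Freedman (1986), are the closest conceptual precedents of ours.

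Del Sole, Lijoi and Prünster (2026) model cause-specific hazards as kernel mixtures of the hierarchical completely random measures (hCRMs) of Camerlenghi et al. (2021). They characterize the posterior and, building on De Blasi et al. (2009), prove weak consistency for the law of $T$. They also recall the identification problem and outline a model with conditionally independent latent times. We ask what their priors learn when they are placed on the latent margins and the copula is left unknown.

### 1.2 What mixture hazard priors learn

The answer rests on a difference in regularity. The atoms of an hCRM make the marginal hazards jump, whereas a smooth copula multiplies them by a continuous factor. The two effects can therefore be separated.

Our first main result quantifies this separation. For pure jump margins of activity index $\alpha$, an explicit estimator recovers net survival at rate $(\log n/n)^{(1-\alpha)/3}$, uniformly over a Lipschitz class of copulas. No estimator can improve this rate by more than a factor $(\log n)^2$. We are not aware of an earlier minimax result without covariates in which the copula and all margins range over infinite-dimensional classes. Posterior contraction at prior-almost every truth follows.

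Our second main result concerns smooth true hazards, which have no jumps to exploit. With a truncated Dykstra–Laud prior and a suitable compactly supported copula prior, the posterior still concentrates. Its location is set by an explicit variational problem that involves only the observable law and the support of the prior. Two copulas that explain the data distribution exactly can have a log Bayes factor of order $n^{1/3}(\log n)^{2/3}$. Hence a narrow posterior for net survival is not, by itself, evidence that the dependence has been learned.

### 1.3 Outline

Section 2 introduces the model and the priors. Section 3 treats identification, minimax rates and posterior contraction. Section 4 characterizes the posterior at smooth truths, specializes the result to Clayton copulas, and describes a prior that preserves uncertainty. Proofs are in the Supplementary Material, whose items carry the prefix S.

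## 2 Latent failure times and mixture hazards

### 2.1 The copula model

Fix $D\ge2$ and the time window $[0,1]$. It is convenient to write copulas on the exponential scale.

**Definition 1.** The class $\mathcal G$ consists of the $C^1$ functions $G$ on $[0,\infty)^D$ such that $e^{-G}$ is the joint survival function of $D$ unit exponential variables, and the partial derivatives $g_\delta=\partial_\delta G$ are positive and locally Lipschitz. The subclass of $C^2$ functions is $\mathcal G^2$, with the topology of locally uniform convergence of derivatives up to order two.

We refer to $G$ as the copula and put $a_\delta=\log g_\delta$. The exponential margins imply $a_\delta(0)=0$ and $G(u)\ge\max_\delta u_\delta$. Clayton survival copulas with nonnegative parameter and bivariate Frank copulas belong to $\mathcal G^2$. Gumbel and Gaussian copulas are singular at the boundary and are not covered.

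Let $\lambda=(\lambda_1,\dots,\lambda_D)$ be the marginal hazards, assumed càdlàg, continuous at $1$, and bounded away from zero and infinity on $[0,1]$. With $\Lambda(t)=\int_0^t\lambda(s)\,ds$, the model is
$$\mathbb P(Y_1>t_1,\dots,Y_D>t_D)=\exp\{-G(\Lambda_1(t_1),\dots,\Lambda_D(t_D))\}.$$
Differentiating on the diagonal, as in Tsiatis (1975), gives the cause-specific hazards
$$h_\delta(t)=\lambda_\delta(t)\,g_\delta(\Lambda(t)).\tag{1}$$

The data $\mathcal D_n$ are $n$ independent copies of $(T,\Delta)$ subject to independent right censoring. The censoring law is fixed, is supported in $[0,1]$, and has an atom at $1$ and no other atom. Thus the probability $y(t)$ of being at risk at time $t$ is continuous and positive on $[0,1]$. The law of the data depends on $(\lambda,G)$ only through $h$, and determines $h$.

Conversely, given $h$ and any $G\in\mathcal G$, the system $\Lambda_\delta'=h_\delta/g_\delta(\Lambda)$ with $\Lambda(0)=0$ has a unique solution $\Lambda^G$ on $[0,1]$. Explosion is excluded because
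$$\max_\delta\Lambda^G_\delta(t)\le G(\Lambda^G(t))=H(t):=\sum_{\ell=1}^D\int_0^th_\ell(s)\,ds .$$
Write $\lambda^G$ for its derivative. All pairs $(\lambda^G,G)$ generate the same data distribution, which is the Cox–Tsiatis phenomenon.

Errors are measured by $d(\lambda,\lambda')=\max_\delta\int_0^1|\lambda_\delta-\lambda'_\delta|$. This dominates the uniform distance between net survival functions.

### 2.2 Prior specification

We use the generalized gamma hCRM of Del Sole et al. (2026). The root $\tilde\mu_0$ is a completely random measure with intensity $\rho_0(ds)\,\theta\,dx$ on $[-1,1]$. Given $\tilde\mu_0$, the measures $\tilde\mu_1,\dots,\tilde\mu_D$ are independent and completely random with intensity $\rho(ds)\,\tilde\mu_0(dx)$. Here
$$\rho(ds)=\frac{s^{-1-\sigma}e^{-\beta s}}{\Gamma(1-\sigma)}\,ds,\qquad \rho_0(ds)=\frac{s^{-1-\sigma_0}e^{-\beta_0s}}{\Gamma(1-\sigma_0)}\,ds,$$
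with $\theta,\beta,\beta_0>0$ and $\sigma,\sigma_0\in[0,1)$. Put $\alpha_0=\sigma\sigma_0$. The mixture hazards are
$$\tilde\lambda_\delta(t)=\int k(t;x)\,\tilde\mu_\delta(dx).\tag{2}$$
Allowing atoms in $[-1,0]$ makes the hazards positive at time zero. We consider three kernels:

- the kernel $\gamma\mathbf 1_{\{t\ge x\}}$ of Dykstra and Laud (1981);
- the rectangular kernel $\gamma\mathbf 1_{\{0\le t-x<\tau\}}$;
- the Ornstein–Uhlenbeck kernel $\sqrt{2\kappa}\,e^{-\kappa(t-x)}\mathbf 1_{\{t\ge x\}}$.

Throughout, $|\cdot|$ is the $\ell^1$ norm, $[f](x)=f(x)-f(x-)$, and
$$w_n=(\log n/n)^{1/3},\qquad v_n=nw_n^2=w_n^{-1}\log n=n^{1/3}(\log n)^{2/3}.$$

## 3 Recovering net survival from the jumps

### 3.1 Identification

**Definition 2.** The vector $\lambda$ is *pure jump* if $\log\lambda_\delta(t)=\log\lambda_\delta(0)+\sum_{0<x\le t}[\log\lambda_\delta](x)$ for all $\delta$ and $t$, with absolutely convergent sums. It has *spanning shocks* if:

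(i) at each jump time of $\lambda$, the left and right derivatives of every $\log\lambda_\delta$, computed from the corresponding one-sided limits, are finite and equal;

(ii) for every $t\in(0,1)$, the limit points of $[\lambda](x)/|[\lambda](x)|$, as $x\to t$ along jump times, span $\mathbb R^D$.

**Proposition 3.**

(a) *If $G\in\mathcal G$ and $\lambda$ is pure jump, then $\lambda_\delta(t)=h_\delta(0)\prod_{0<x\le t}h_\delta(x)/h_\delta(x-)$.*

(b) *If $G\in\mathcal G^2$ and $\lambda$ has spanning shocks, there is exactly one continuous matrix function $(c_{\delta\ell})$ on $[0,1]$ such that, at every jump time $x$ of $h$,*
$$(\log h_\delta)'_+(x)-(\log h_\delta)'_-(x)=\sum_\ell c_{\delta\ell}(x)\,[h_\ell](x).\tag{3}$$
*Moreover, $\lambda_\delta(t)=h_\delta(t)\exp\{-\sum_\ell\int_0^tc_{\delta\ell}h_\ell\}$.*

(c) *Let $b_1,\dots,b_D$ be positive continuous functions of bounded variation. For each of the three kernels, $(b_\delta\tilde\lambda_\delta)_\delta$ has spanning shocks almost surely. For the Dykstra–Laud kernel, so does $(b_\delta(1+\varepsilon\tilde\lambda_\delta))_\delta$ for every $\varepsilon>0$.*

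Neither inversion formula involves the copula. Equation (3) expresses selection among survivors: a jump in one hazard changes the slope of the others. Reading structure from a change of slope is familiar from regression kink designs (Card et al., 2015). Part (c) shows that identification survives multiplication by unknown baselines. Indeed, any such baselines enter an identified class after an arbitrarily small random perturbation.

### 3.2 Minimax rates

The formulas above use infinitely many jumps, most of which cannot be detected in a finite sample. To measure what can be learned, let $\mathcal M(\alpha,R)$ be the set of pairs $(\lambda,G)$ such that $\lambda$ is pure jump, $G\in\mathcal G$ and, for every $\delta$,
$$R^{-1}\le\lambda_\delta\le R,\qquad \sum_x\min\{|[\log\lambda_\delta](x)|,\varepsilon\}\le R\,\varepsilon^{1-\alpha}\quad(0<\varepsilon\le1),\tag{4}$$
and $a_\delta$ is $R$-Lipschitz on $\prod_\ell[0,\Lambda_\ell(1)]$. We call $\alpha$ the *activity index*: about $\varepsilon^{-\alpha}$ jumps may exceed $\varepsilon$. Their locations and signs are unrestricted.

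Divide $[0,1]$ into $m=\lceil1/w_n\rceil$ equal cells $J_k$. Let $z_{\delta k}$ be the logarithm of $m$ times the Nelson–Aalen increment for cause $\delta$ on $J_k$. With $\operatorname{soft}(x;b)=\operatorname{sign}(x)(|x|-b)_+$, define
$$\log\hat\lambda_\delta(t)=z_{\delta1}+\sum_{j<k}\operatorname{soft}(z_{\delta,j+1}-z_{\delta j};\,Bw_n),\qquad t\in J_k.\tag{5}$$
If some Nelson–Aalen increment is zero, set $\hat\lambda\equiv1$. The estimator attributes large increments to the margins and small ones to the copula. It combines soft thresholding (Donoho and Johnstone, 1994) with the idea of isolating jumps by their size (Mancini, 2009).

**Theorem 4.** *Let $\alpha\in(0,1)$ and $R\ge2$.*

(a) *There are constants $B$ and $C$, depending only on $D$, $R$ and the censoring law, such that for all large $n$*
$$\sup_{\mathcal M(\alpha,R)}\mathbb P\big(d(\hat\lambda,\lambda)>Cw_n^{1-\alpha}\big)\le n^{-2}.$$

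(b) *There is $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{\mathcal M(\alpha,R)}\mathbb P\left(\big|\hat S-\mathbb P(Y_1>1)\big|>\frac{c\,w_n^{1-\alpha}}{(\log n)^2}\right)\ge\frac12 .$$
*This remains true if $\lambda_1$ is known to be nondecreasing and $\lambda_2=\dots=\lambda_D=1$.*

The estimator does not use $\alpha$, so it attains the optimal exponent $(1-\alpha)/3$ adaptively. As $\alpha\uparrow1$, small jumps can imitate a smooth trend and the exponent tends to zero. The Cox–Tsiatis phenomenon reappears at this endpoint.

### 3.3 Posterior contraction

**Theorem 5.** *Let $\Pi$ be a prior on $(\lambda,G)$ under which $G\in\mathcal G$ almost surely. Suppose that the law of $\lambda$ is absolutely continuous with respect to that of (2), with Dykstra–Laud or rectangular kernel. If $r<(1-\sigma\sigma_0)/3$, then for $\Pi$-almost every true parameter $(\lambda^0,G^0)$,*
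$$\Pi\big(d(\lambda,\lambda^0)>n^{-r}\mid\mathcal D_n\big)\to0\qquad\text{almost surely.}$$

No entropy, tail or independence condition is placed on the copula prior. The argument is a quantitative version of that of Doob (1949), and we do not claim that the exponent is optimal for a given prior. The exceptional set may contain every smooth hazard, so these require a separate analysis.

## 4 Posterior analysis at smooth hazards

### 4.1 General posterior characterization

Let the true cause-specific hazards $h^0_\delta$ be positive and $C^1$ on $[0,1]$. In this section, $y$ and $\lambda^G$ are computed from $h^0$. Let $G$ have a prior $\pi$ with compact support $\mathcal K\subset\mathcal G^2$, possibly infinite-dimensional, and put
$$\mathcal K_0=\{G\in\mathcal K:(\lambda^G_\delta)'\ge0\text{ on }[0,1]\text{ for all }\delta\}.$$
This is the identified set under the assumption of nondecreasing marginal hazards. Define $\mathcal K_+$ in the same way with strict inequalities. We assume:

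**(A1)** $\mathcal K_+$ is nonempty and dense in $\mathcal K_0$.

**(A2)** A priori, $\lambda$ is independent of $G$ and follows (2) with the Dykstra–Laud kernel, conditioned on $R^{-1}\le\lambda_\delta\le R$ for all $\delta$. The constant $R$ satisfies $R^{-1}<\lambda^G_\delta<R$ for all $\delta$ and $G\in\mathcal K_0$.

Define the *steepness* of $G\in\mathcal K_0$ by
$$I(G)=\int_0^1q_G(t)^{1/3}\,dt,\qquad q_G(t)=y(t)\sum_{\delta=1}^Dh^0_\delta(t)\,\big\{(\log\lambda_\delta^G)'(t)\big\}^2,\tag{6}$$
and set $I=\infty$ outside $\mathcal K_0$. Write $I(A)=\inf_AI$ and $I_*=I(\mathcal K)$.

**Theorem 6.** *Assume* (A1)–(A2) *and let $c_*=\{(1-\sigma\sigma_0)^2/32\}^{1/3}$. For every closed $F\subset\mathcal K$ and every relatively open $O\subset\mathcal K$,*
$$v_n^{-1}\log\Pi(G\in F\mid\mathcal D_n)\le-c_*\{I(F)-I_*\}+o_{\mathbb P}(1),$$
$$v_n^{-1}\log\Pi(G\in O\mid\mathcal D_n)\ge-c_*\{I(O)-I_*\}+o_{\mathbb P}(1).$$
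*When $I(F)=\infty$, the first bound means divergence to $-\infty$ in probability. Moreover, $\Pi(d(\lambda,\lambda^G)>\varepsilon\mid\mathcal D_n)\to0$ in probability for every $\varepsilon>0$.*

*In particular, if $I$ has a unique minimizer $G^*$, the posterior converges weakly, in probability, to the point mass at $(\lambda^{G^*},G^*)$.*

Any $G^0\in\mathcal K_0$ may be the true copula, and the data distribution is the same for all of them. Unless $G^0$ happens to minimize $I$, some neighbourhood of it receives posterior mass at most $e^{-cv_n}$ with probability tending to one. This is not caused by a lack of prior support: the proof shows that every $(\lambda^G,G)$ with $G\in\mathcal K_0$ lies in the support.

The mechanism is as follows. The prior approximates a smooth hazard by a staircase with about $x/w_n$ steps. Each step costs about $\frac13(1-\sigma\sigma_0)\log n$ in log prior mass, and the best such staircase loses $v_nI(G)^3/(24x^2)$ in log-likelihood. A copula that flattens the margins therefore saves steps. The cube root in (6) is the one familiar from scalar quantization (Graf and Luschgy, 2000). The scale $w_n$ is known as a contraction rate for monotone densities (Salomond, 2014), but here the exact constant is needed because it decides which copula wins.

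If some $G\in\mathcal K$ explains the data with constant marginal hazards, then $I_*=0$. Every minimizer then has $\lambda^G\equiv h^0(0)$, and the posterior of the net survival functions converges to $t\mapsto e^{-h^0_\delta(0)t}$.

### 4.2 Posterior characterization for Clayton copulas

Consider the gamma frailty family
$$G_\vartheta(u)=\vartheta^{-1}\log\Big(\sum_\delta e^{\vartheta u_\delta}-D+1\Big),$$
where $\vartheta=0$ gives independence. Write $\lambda^\vartheta=\lambda^{G_\vartheta}$ and $h^0_+=\sum_\delta h^0_\delta$.

**Proposition 7.** *Let the prior of $\vartheta$ have support $[0,\bar\vartheta]$, and assume* (A2)*. Suppose that $(h^0_\delta)'>0$ and $\lambda^\vartheta_\delta<h^0_+$ on $[0,1]$ for all $\delta$ and $\vartheta\in[0,\bar\vartheta]$. Then, for every $\varepsilon>0$, there is $c>0$ such that, with probability tending to one,*
$$\Pi(\vartheta\ge\varepsilon\mid\mathcal D_n)\le e^{-cv_n}.$$
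*The two inequalities on $h^0$ define an open set in $C^1$. This set contains every $h^0$ with $(h^0_+)'>0$ and constant ratios $h^0_\delta/h^0_+$.*

For example, take $D=2$ and $h^0_1(t)=h^0_2(t)=(1+t)/2$. Suppose that the true parameter is $\vartheta=2$, so that Kendall's tau is $1/2$. The true net survival at time one is $\{(1+e^3)/2\}^{-1/2}\approx0.308$. With a uniform prior on $[0,10]$, the posterior converges to the point mass at $e^{-3/4}\approx0.472$, the value obtained by treating the other cause as independent censoring.

### 4.3 Restoring posterior uncertainty

One remedy is to keep the hCRM prior on the cause-specific hazards, as Del Sole et al. (2026) do, and to add an independent prior on $G$. That prior is then never updated. If a prior on the margins is preferred, a small modification suffices at prior-almost every truth.

**Proposition 8.** *Let $\lambda_\delta=\tilde\lambda_\delta e^{\varepsilon W_\delta}$, with any of the three kernels, $\varepsilon>0$, and standard Brownian motions $W_1,\dots,W_D$. Let $G\sim\pi$ on $\mathcal G^2$, and let $\tilde\lambda,W_1,\dots,W_D,G$ be independent. Then the conditional law of $G$ given $h$ is almost surely equivalent to $\pi$. Consequently, if $\pi(A)>0$, then at prior-almost every truth $\Pi(G\in A\mid\mathcal D_n)$ converges almost surely to a positive limit.*

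---

# Supplementary Material

Positive constants $c,C$ may change from line to line, and $w=w_n$. Total variation is denoted by $\operatorname{TV}$.

## S1 Background and a preliminary technical lemma

Let $N_\delta$ count the observed failures of type $\delta$, and let $\bar Y$ be the number at risk. With $h$ the true hazards, $M_\delta=N_\delta-\int_0^\cdot h_\delta\bar Y\,dt$ is a martingale with predictable variation $\int_0^\cdot h_\delta\bar Y\,dt$. We use Bernstein's inequality in the following form (van de Geer, 1995, Lemma 2.1). A martingale $M$ started at zero, with jumps bounded by $b$ and predictable variation at most $V$, satisfies
$$\mathbb P(\sup|M|\ge x)\le2\exp\{-x^2/(2V+2bx)\}.\tag{S1}$$

Put $X(t)=(\tilde\mu_\delta([-1,t]))_\delta$, with $X=0$ before $-1$. Let $\xi=(\xi_1,\dots,\xi_D)$ consist of independent driftless subordinators with Lévy measure $\rho$. An atom of $\tilde\mu_0$ of size $v$ gives $X$ a jump distributed as $\xi(v)$, independently across atoms. By the marking theorem, $X$ is the sum of the jumps of a Poisson process with intensity $dt\,\nu(ds)$, where
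$$\nu(A)=\theta\int_0^\infty\mathbb P(\xi(v)\in A)\,\rho_0(dv);$$
see also Catalano and Del Sole (2025).

**Lemma S1.** *The following hold, with asymptotics as $\varepsilon\downarrow0$.*

(i) $\int\min(|s|/\varepsilon,1)\,\nu(ds)\le\varepsilon^{-\alpha_0+o(1)}$.

(ii) $\nu(\varepsilon Q)=\varepsilon^{-\alpha_0+o(1)}$ *for every compact box $Q\subset(0,\infty)^D$ with nonempty interior.*

(iii) $\nu(s_1\ge2s_2)=\infty$.

(iv) *$X(0)$ has a density bounded away from zero on compact subsets of $(0,\infty)^D$.*

*Proof.* Let $\psi(u)=\{(\beta+u)^\sigma-\beta^\sigma\}/\sigma$, read as $\log(1+u/\beta)$ if $\sigma=0$, and define $\psi_0$ likewise. Then $\int(1-e^{-|s|/\varepsilon})\,\nu(ds)=\theta\psi_0(D\psi(1/\varepsilon))$. Since $\min(x,1)\le2(1-e^{-x})$, this gives (i) and the upper bound in (ii).

If $\sigma>0$, the density of $\xi_1(v)$ is $e^{v\beta^\sigma/\sigma-\beta s}v^{-1/\sigma}p(v^{-1/\sigma}s)$, where $p$ is a stable density, continuous and positive on $(0,\infty)$. Hence $\mathbb P(\xi(v)\in\varepsilon Q)\ge c$ for $v\in[\varepsilon^\sigma,2\varepsilon^\sigma]$. This interval has $\rho_0$-mass at least $c\varepsilon^{-\sigma\sigma_0}$.

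If $\sigma=0$, then $\xi_1(v)$ is gamma with shape $v$ and rate $\beta$. With $L=\log(1/\varepsilon)$, we get $\mathbb P(\xi(v)\in\varepsilon Q)\ge cL^{-D}$ for $v\in[1/L,2/L]$. This interval has $\rho_0$-mass at least $c$, which completes (ii).

As $v\downarrow0$, $\mathbb P(\xi_1(v)\ge2\xi_2(v))$ has a positive limit. For $\sigma>0$ this follows from the density above. For $\sigma=0$ it follows because $\xi_1(v)/(\xi_1(v)+\xi_2(v))$ is $\mathrm{Beta}(v,v)$. Since $\rho_0$ has infinite mass near zero, (iii) holds.

Finally, $X(0)$ has the law of $\xi(V)$, with $V=\tilde\mu_0([-1,0])>0$ independent of $\xi$. The density of $\xi(v)$ is positive and jointly continuous in $(v,s)$, which gives (iv). ∎

The same statements hold for $\gamma X$. When working with the Dykstra–Laud kernel we absorb $\gamma$ into $\nu$.

## S2 Proofs

### Proof of Proposition 3

By (1), $\log h_\delta=\log\lambda_\delta+A_\delta$, where $A_\delta=a_\delta\circ\Lambda$ is Lipschitz and $A_\delta(0)=0$. This gives (a).

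For (b), put $c_{\delta\ell}=(\partial_\ell a_\delta/g_\ell)\circ\Lambda$. The one-sided derivatives of $A_\delta$ at $x$ are $\sum_\ell c_{\delta\ell}(x)h_\ell(x\pm)$. Together with Definition 2(i), this proves (3) and the formula for $\lambda_\delta$.

The difference of two continuous solutions of (3) annihilates $\operatorname{diag}(g(\Lambda(x)))\,[\lambda](x)$ at every jump time. Normalize this vector and let $x\to t$. By Definition 2(ii), the difference vanishes at $t$.

For (c), the three mixtures are
$$\gamma X(t),\qquad\gamma\{X(t)-X(t-\tau)\},\qquad\sqrt{2\kappa}\,e^{-\kappa t}\int_{[-1,t]}e^{\kappa x}\,dX(x).$$
Each is bounded away from zero on $[0,1]$, because every $\tilde\mu_\delta$ charges every subinterval of $[-1,1]$.

An increasing pure jump function has derivative zero almost everywhere, and each $b_\delta$ is differentiable almost everywhere. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) turns an expected sum over jump times, each evaluated with its own jump deleted, into an integral against $dt\,\nu(ds)$. Therefore, almost surely, the following holds at every jump time $x$ of $X$:

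- the path with that jump deleted has derivative zero at $x$ and $x\pm\tau$;
- every $b_\delta$ is differentiable at $x$ and $x+\tau$, whenever these points lie in $(0,1)$.

At each jump of the hazard, both one-sided logarithmic derivatives thus equal $b_\delta'/b_\delta$, or $b_\delta'/b_\delta-\kappa$ for the third kernel. This proves Definition 2(i), also for $b_\delta(1+\varepsilon\gamma X_\delta)$.

Let $\mathcal V$ be the set of points of the unit simplex all of whose neighbourhoods $U$ satisfy $\nu(s/|s|\in U)=\infty$. Using countable bases, almost surely every time interval contains jumps with directions arbitrarily close to each point of $\mathcal V$.

The set $\mathcal V$ is invariant under permutations. By Lemma S1(iii) and compactness, it contains a nonconstant vector. The permutations of a nonconstant vector with nonzero sum span $\mathbb R^D$. The kernel and the $b_\delta$ act on these jumps by continuous positive diagonal matrices, so Definition 2(ii) follows. ∎

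### Proof of Theorem 4(a)

Uniformly over the class, $h_\delta$ and $y$ are bounded above and away from zero, and $A_\delta$ is $C$-Lipschitz. Hence $\bar Y(1)\ge cn$ except with exponentially small probability.

On that event, the Nelson–Aalen error on $J_k$ equals $\int_{J_k}\mathbf 1_{\{\bar Y\ge cn\}}\bar Y^{-1}dM_\delta$. This martingale has jumps at most $C/n$ and predictable variation at most $Cw/n$. Since $nw^3=\log n$, inequality (S1) and a union bound show that all these errors are at most $Cw^2$ with probability at least $1-n^{-2}$. Work on this event and omit $\delta$.

Put $l_k=\log(m\int_{J_k}\lambda)$. By the mean value theorem for integrals, $\log(m\int_{J_k}h)=l_k+A(t_k)$ for some $t_k$ in the closure of $J_k$. For a suitable $B\ge1$, it follows that
$$|z_1-l_1|\le Bw,\qquad|(z_{j+1}-z_j)-(l_{j+1}-l_j)|\le Bw .$$
If $|e|\le b$, then $|\operatorname{soft}(x+e;b)-x|\le\min(|x|,2b)$. Also, $|l_{j+1}-l_j|$ is at most the sum of the absolute jumps of $\log\lambda$ in $J_j\cup J_{j+1}$. By subadditivity of $\min(\cdot,2Bw)$ and (4), for $t\in J_k$,
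$$|\log\hat\lambda(t)-l_k|\le Bw+2\sum_x\min\{|[\log\lambda](x)|,2Bw\}\le Cw^{1-\alpha}.$$
Finally, the $L^1$ distance between $\lambda$ and its cell averages is at most $\operatorname{TV}(\lambda)/m$, which is at most $Cw$ by (4). ∎

### Proof of Theorem 4(b)

We construct two mixtures of parameters that produce nearly the same data but have different total jump mass. Moment matching of this kind goes back to Lepski et al. (1999). Leaving one moment unmatched is analogous to the construction of Wu and Yang (2019).

*Step 1: two laws for the jump sizes.* Let $\bar k=\lceil60\log n\rceil$. Markov's polynomial inequality gives $|p'(0)|\le2\bar k^2\sup_{[0,1]}|p|$ for polynomials of degree at most $\bar k$. By the Hahn–Banach theorem, the functional $p\mapsto p'(0)$ is represented by a signed measure on $[0,1]$ of total mass zero and total variation at most $2\bar k^2$.

Normalizing its negative and positive parts gives laws $P_0,P_1$ for a variable $\omega\in[0,1]$ such that
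$$E_1\omega-E_0\omega\ge\bar k^{-2},\qquad E_1\omega^k=E_0\omega^k\quad(2\le k\le\bar k).\tag{S2}$$

*Step 2: the observable law.* For $z,x\in[0,1]$, let
$$\chi(z,x)=\mathbf 1_{\{z\ge x\}}-z-6(\tfrac12-x)z(1-z).$$
Then $|\chi|\le2$, and $\chi$ integrates to zero in each variable separately. For $x\in(0,1)$ it vanishes at $z=0$ and $z=1$.

Fix a small $\zeta\in(0,1)$. On the scale $1-e^{-t}$, take $m=\lfloor\zeta w^{-\alpha}\rfloor$ consecutive cells of length $w$, starting at $t=1/2$. Their total length tends to zero. On cell $j$, with local coordinate $z\in[0,1]$, put
$$\varphi=\zeta w\,\omega_j\,\chi(z,U_j),$$
and let $\varphi=0$ elsewhere. Under mixture $i\in\{0,1\}$, the $\omega_j\sim P_i$ and the uniform variables $U_j$ are all independent.

Let $Y^*$ have density $e^{-t}(1+\varphi(t))$. Let $h_1$ be its hazard, and put $h_\delta=1$ for $\delta\ge2$. Then
$$\log h_1(t)=\log(1+\varphi(t))-\log\Big(1-e^t\int_0^te^{-s}\varphi(s)\,ds\Big).$$
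Hence $\log h_1=\log\lambda_1+A_1$, with the following two components:

- $\log\lambda_1$ is a nondecreasing step function, zero at the origin, with jumps $\zeta w\omega_j(1+O(w))$;
- $A_1$ is $C\zeta$-Lipschitz, vanishes on $[0,1/2]$, and satisfies $\sup|A_1|=O(mw)$.

Put $\lambda_\delta=1$ for $\delta\ge2$. Condition (4) holds for large $n$, because $m\min(2\zeta w,\varepsilon)\le m(2\zeta w)^\alpha\varepsilon^{1-\alpha}\le2\varepsilon^{1-\alpha}$.

*Step 3: a copula generating this law.* Define $f(0)=0$ and $f'(\Lambda_1(t))=e^{A_1(t)}-1$ for $t\in[0,1]$. Beyond $\Lambda_1(1)$, let $f'$ go linearly to zero over a unit interval and stay there. Then $f$ and $f'$ are uniformly $o(1)$, and $f'$ is $C\zeta$-Lipschitz.

Fix a smooth $b$ with $b(0)=0$ and $b=1$ on $[1/2,\infty)$, and set
$$G(u)=\sum_\delta u_\delta+f(u_1)b(u_2).$$
The margins of $e^{-G}$ are unit exponential, and its density $e^{-G}(g_1g_2-f'b')$ is positive for large $n$. Thus $G\in\mathcal G$. For small $\zeta$ and large $n$, the $a_\delta$ are $R$-Lipschitz.

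Along $\Lambda(t)$ we have $f=f'=0$ for $t\le1/2$, and $b=1$, $b'=0$ for $t\ge1/2$. Therefore (1) returns exactly the hazards of Step 2, and $(\lambda,G)\in\mathcal M(\alpha,R)$.

*Step 4: the mixtures cannot be distinguished.* The data can be generated from $n$ copies of $Y^*$ and independent variables with fixed laws. It is therefore enough to compare the samples of $Y^*$.

Each cell has probability $w$ regardless of $\varphi$. The cell counts $n_j$ thus have the same law under both mixtures, and $\max_jn_j\le2nw$ with probability tending to one. Given the allocation to cells, different cells are independent. Under mixture $i$, the local coordinates in cell $j$ have joint density
$$p_{ij}(z)=\sum_{A\subset\{1,\dots,n_j\}}(\zeta w)^{|A|}\,E_i\omega^{|A|}\int_0^1\prod_{r\in A}\chi(z_r,x)\,dx .$$
The summands are orthogonal in $L^2$, and those with $|A|=1$ vanish. By (S2), if $n_j\le2nw$,
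$$\|p_{1j}-p_{0j}\|_2^2\le\sum_{k>\bar k}\binom{n_j}{k}(2w)^{2k}\le\sum_{k>\bar k}\Big(\frac{8e\log n}{k}\Big)^k\le e^{-\bar k}.$$
The total variation distance between the mixtures is at most $me^{-\bar k/2}+o(1)$, which tends to zero.

*Step 5: the targets are separated.* All jumps occur within $O(mw)$ of $t=1/2$, so
$$\Lambda_1(1)=1+\tfrac12\zeta w\sum_j\omega_j+O(m^2w^2).$$
Under mixture $i$, $\sum_j\omega_j=mE_i\omega+O_{\mathbb P}(\sqrt m)$. Since $0<\alpha<1$, both $w\sqrt m$ and $m^2w^2$ are $o(mw/\bar k^2)$.

By (S2), $e^{-\Lambda_1(1)}$ concentrates on two sets at distance at least $3cw^{1-\alpha}/(\log n)^2$, for some $c>0$. An estimator with the accuracy in the statement gives a test between the mixtures. By Step 4, its two error probabilities sum to at least $1-o(1)$. ∎

### Proof of Theorem 5

Choose $\alpha\in(\alpha_0,1)$ with $r<(1-\alpha)/3$. By Lemma S1(i),
$$\mathbb E\sum_x\min\{|[X](x)|,\varepsilon\}\le\varepsilon^{1-\alpha_0+o(1)}.$$
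Markov's inequality and the Borel–Cantelli lemma along $\varepsilon=2^{-j}$ show that the sum is almost surely $O(\varepsilon^{1-\alpha})$. Both mixtures are pure jump and bounded away from zero and infinity. Hence the increasing sets $\mathcal M_R=\mathcal M(\alpha,R)$ satisfy $\Pi(\mathcal M_R)\uparrow1$.

Fix an integer $R\ge2$, let $\hat\lambda$ be the corresponding estimator (5), and put
$$E_n=\{(\lambda,G)\in\mathcal M_R,\ d(\hat\lambda,\lambda)>Cw_n^{1-\alpha}\}.$$
Under the joint law of parameter and data, $\mathbb E\,\Pi(E_n\mid\mathcal D_n)=\mathbb P(E_n)\le n^{-2}$ for large $n$. Thus, almost surely, $E_n$ eventually fails for the true parameter and $\Pi(E_n\mid\mathcal D_n)\to0$. When the truth lies in $\mathcal M_R$, the triangle inequality gives
$$\limsup_n\Pi(d(\lambda,\lambda^0)>n^{-r}\mid\mathcal D_n)\le\lim_n\Pi(\mathcal M_R^c\mid\mathcal D_n).$$
The right side is a martingale limit. It decreases in $R$ and has expectation $\Pi(\mathcal M_R^c)\to0$. Let $R\to\infty$ and apply Fubini's theorem. ∎

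### Proof of Theorem 6

Let $\Theta$ be the set of pairs $(\lambda,G)$ with $G\in\mathcal K$ and $\lambda$ nondecreasing, pure jump and valued in $[R^{-1},R]^D$. For such a pair, put
$$u_\delta=\log(h_\delta/h^0_\delta),\qquad K(u)=\sum_\delta\int_0^1(e^{u_\delta}-1-u_\delta)\,h^0_\delta\,y\,dt .$$

Both $\Lambda$ and $\Lambda^G$ stay in a fixed box. On that box, compactness of $\mathcal K$ bounds $a_\delta$ and $\nabla a_\delta$ uniformly. Hence $\sup|u_\delta|$ and $\operatorname{TV}(u_\delta)$ are bounded on $\Theta$, and $K(u)$ is comparable to $\sum_\delta\|u_\delta\|_2^2$. Gronwall's inequality applied to $\Lambda_\delta'=h_\delta/g_\delta(\Lambda)$ gives
$$d(\lambda,\lambda^G)\le C\,K(u)^{1/2}\quad\text{on }\Theta.\tag{S3}$$
The same inequality shows that $\Lambda^G$, and hence $\lambda^G$, depends continuously on $G$ in the uniform norm. Since
$$(\log\lambda_\delta^G)'=(\log h^0_\delta)'-\nabla a_\delta(\Lambda^G)\cdot\lambda^G,$$
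the dependence is continuous in $C^1$. Thus $\mathcal K_0$ is closed, $\mathcal K_+$ is open in $\mathcal K$, and $I$ is continuous on $\mathcal K_0$.

The log-likelihood ratio is
$$L_n(u)=\sum_\delta\int_0^1u_\delta\,dM_\delta-\sum_\delta\int_0^1(e^{u_\delta}-1-u_\delta)\,h^0_\delta\,\bar Y\,dt .$$
Write $Z_n(A)=\int_{\{G\in A\}}e^{L_n}\,d\Pi$ and $c_0=(1-\alpha_0)/3$. Elementary minimization gives
$$\inf_{x>0}\Big\{c_0x+\frac{j^3}{24x^2}\Big\}=c_*\,j\qquad(j\ge0).\tag{S4}$$

*Step 1: the noise is negligible at speed $v_n$.* We show that for every $\eta\in(0,1)$, with probability tending to one,
$$|L_n(u)+nK(u)|\le\eta\{nK(u)+v_n\}\quad\text{on all of }\Theta.\tag{S5}$$
By the Glivenko–Cantelli theorem, $\bar Y/(ny)\to1$ uniformly. It remains to bound the martingale term.

Divide $[0,1]$ into $m=\lceil w^{-1}\sqrt{\log n}\rceil$ equal cells, and let $\bar u_\delta$ be the function of cell averages of $u_\delta$. The squared cell increments of $M_\delta$ have total expectation at most $Cn$. By the Cauchy–Schwarz inequality, uniformly on $\Theta$,
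$$\sum_\delta\Big|\int\bar u_\delta\,dM_\delta\Big|\le K(u)^{1/2}O_{\mathbb P}(\sqrt{mn})\le\tfrac\eta2\,nK(u)+O_{\mathbb P}(m),$$
and $m=o(v_n)$.

By (S1), the largest oscillation of $M_\delta$ within a cell is $O_{\mathbb P}(\sqrt{n\log n/m})$. Integration by parts on each cell gives
$$\Big|\int(u_\delta-\bar u_\delta)\,dM_\delta\Big|\le2\operatorname{TV}(u_\delta)\,O_{\mathbb P}\big(\sqrt{n\log n/m}\big)=O_{\mathbb P}\big(v_n(\log n)^{-1/4}\big).$$
This proves (S5).

*Step 2: the prior cost of jumps.* Call a jump of $\lambda$ *large* if its norm exceeds $\varepsilon_n=w/(\log n)^2$. Let $N$ be the number of large jumps in $(0,1]$, and let $S$ be the sum of the norms of the others. The conditioning in (A2) multiplies probabilities by at most a constant.

Before conditioning, $N$ is Poisson with mean $\bar N\le w^{-\alpha_0+o(1)}$, by Lemma S1(i). Since $\log(1/w)\sim\frac13\log n$, for each $x>0$,
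$$\Pi(N\ge x/w)\le C(e\bar Nw/x)^{x/w}\le\exp\{-(c_0x-o(1))v_n\}.\tag{S6}$$
Before conditioning we also have
$$\mathbb E\,e^{S/\varepsilon_n}\le\exp\Big\{2\int\min(|s|/\varepsilon_n,1)\,\nu(ds)\Big\}=e^{o(v_n)}.$$
Hence
$$\Pi\big(S>(\log n)^{-1/2}\big)\le\exp\{-v_n\sqrt{\log n}+o(v_n)\}.\tag{S7}$$

*Step 3: the fit attainable with few jumps.* Let $F\subset\mathcal K$ be closed and $x>0$. We show that every sequence $(\lambda_n,G_n)\in\Theta$ with $G_n\in F$, $N\le x/w$ and $S\to0$ satisfies
$$\liminf_nK(u_n)/w^2\ge I(F)^3/(24x^2).\tag{S8}$$

Passing to a subsequence, we may assume $K(u_n)=O(w^2)$ and $G_n\to G\in F$. By (S3), $\lambda_n\to\lambda^G$ in $L^1$. Therefore $\lambda^G$ is nondecreasing and $G\in\mathcal K_0$. Decompose
$$u_n=s_n-\log\lambda^G+r_n .$$
Here $s_n$ consists of the initial value and the large jumps of $\log\lambda_n$. The remainder $r_n$ is the sum of the other jumps and of $a^{G_n}(\Lambda_n)-a^G(\Lambda^G)$. The derivative of this last difference is
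$$\nabla a^{G_n}(\Lambda_n)\lambda_n-\nabla a^G(\Lambda^G)\lambda^G,$$
which tends to zero in $L^1$. Thus $\operatorname{TV}(r_n)\to0$.

Fix $A>0$, and cut $[0,1]$ at the large jumps and at the multiples of $Aw$. This gives at most $(x+A^{-1})/w+1$ open intervals $J$, each of length at most $Aw$. Choose $\eta_n\to0$ with $\operatorname{TV}(r_n)/\eta_n\to0$, and call $J$ *good* if $\operatorname{TV}(r_n;J)\le\eta_n|J|$. The other intervals have total length $o(1)$.

Uniformly over good intervals, with $t_J$ the midpoint,
$$u_{n,\delta}(t)=u_{n,\delta}(t_J)-(\log\lambda^G_\delta)'(t_J)(t-t_J)+o(|J|).$$
Since $t-t_J$ is orthogonal to constants on $J$, we obtain
$$\int_J(e^{u_{n,\delta}}-1-u_{n,\delta})\,dt\ge\big[\{(\log\lambda_\delta^G)'(t_J)\}^2-o(1)\big]\frac{|J|^3}{24}.$$
Indeed, if $\sup_J|u_{n,\delta}|\le\sqrt w$, the integrand is $(1+o(1))u_{n,\delta}^2/2$. Otherwise it is at least $cw$ throughout $J$, because $u_{n,\delta}$ oscillates there by $O(w)$, and the bound holds again.

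The weights $h^0_\delta y$ are continuous and $\sum_J|J|^3\le A^2w^2$. Therefore
$$K(u_n)\ge\frac1{24}\sum_{J\text{ good}}q_G(t_J)|J|^3-o(w^2).$$
By Hölder's inequality,
$$\sum_{J\text{ good}}q_G(t_J)|J|^3\ge\frac{\big(\sum_{J\text{ good}}q_G(t_J)^{1/3}|J|\big)^3}{\{(x+A^{-1})/w+1\}^2}.$$
The sum in the numerator tends to $I(G)\ge I(F)$. Letting $A\to\infty$ proves (S8).

*Step 4: upper bound on the marginal likelihood.* Fix a finite $j\le I(F)$, a small $\zeta>0$, and a large multiple $\bar x$ of $\zeta$. On the event (S5),
$$L_n\le-(1-\eta)nK(u)+\eta v_n .$$
By (S7), the set $\{S>(\log n)^{-1/2}\}$ is negligible at speed $v_n$. By (S6), the set $\{N\ge\bar x/w\}$ contributes at most $\exp\{-(c_0\bar x-\eta-o(1))v_n\}$ to $Z_n(F)$.

Split the rest according to $x\le wN<x+\zeta$, for $x=0,\zeta,\dots,\bar x-\zeta$. By (S6) and (S8), each of these finitely many pieces contributes at most
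$$\exp\Big\{-v_n\Big(c_0x+\frac{(1-\eta)j^3}{24(x+\zeta)^2}-\eta-o(1)\Big)\Big\}.$$
Let $\bar x\to\infty$ and $\zeta,\eta\to0$. By (S4),
$$v_n^{-1}\log Z_n(F)\le-c_*j+o_{\mathbb P}(1)\quad\text{for every finite }j\le I(F).\tag{S9}$$

*Step 5: the prior mass of an optimal staircase.* Fix $G\in\mathcal K_+$, $x>0$ and a small $\zeta>0$. Constants in this step may depend on $G$ and $x$, but not on $\zeta$.

Let $m=\lfloor x/w\rfloor$, and choose $0=t_0<\dots<t_m=1$ so that $q_G^{1/3}$ has integral $I(G)/m$ on each $J_k=[t_{k-1},t_k]$. Let $\bar t_k$ be the midpoint of $J_k$ and $z_k=\lambda^G(\bar t_k)$. Since $G\in\mathcal K_+$, the lengths $|J_k|$ and all coordinates of $z_{k+1}-z_k$ lie in $[cw,Cw]$.

Let $E_n$ be the event that:

- $|\lambda(0)-z_1|\le\zeta w$;
- $|\lambda(t_k+\zeta w)-z_{k+1}|\le\zeta w$ for $1\le k<m$;
- the increment of $\lambda$ has norm at most $\zeta w$ on $[0,t_1]$ and on each $[t_k+\zeta w,t_{k+1}]$.

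By monotonicity, $\sup|\lambda-\lambda^G|\le Cw$ on $E_n$. For large $n$, $E_n$ therefore lies inside the conditioning event of (A2), and it suffices to bound its unconditioned probability from below.

The initial requirement has probability at least $c(\zeta w)^D$, by Lemma S1(iv). By Lemma S1(i), an increment over a time of length at most $Cw$ exceeds $\zeta w/2$ in norm with probability at most
$$Cw\int\min\{2|s|/(\zeta w),1\}\,\nu(ds)\to0 .$$

Suppose the requirements hold up to time $t_k$. For small $\zeta$, the vector $w^{-1}(z_{k+1}-\lambda(t_k))$ lies in a fixed compact subset of $(0,\infty)^D$. The ball of radius $\zeta/2$ around it contains a box $Q$ from a finite family that does not depend on $n$ or $k$.

The next requirement is met if $(t_k,t_k+\zeta w]$ contains exactly one jump in $wQ$ and its other jumps total at most $\zeta w/2$. By Lemma S1(ii), this has probability $(1-o(1))\,\zeta w\,\nu(wQ)=w^{1-\alpha_0+o(1)}$. Independence of increments yields
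$$\Pi(E_n)\ge\exp\{-(c_0x+o(1))v_n\}.\tag{S10}$$

We now evaluate the fit on $E_n$. Outside the initial piece of $J_k$ of length $\zeta w$,
$$\lambda(t)-\lambda^G(t)=-(\lambda^G)'(\bar t_k)(t-\bar t_k)+O(\zeta w)+o(w).$$
The linear term integrates to zero on $J_k$, so $\sup|\Lambda-\Lambda^G|=O(\zeta w)+o(w)$. By (1), outside the initial pieces,
$$u_\delta(t)=-(\log\lambda^G_\delta)'(\bar t_k)(t-\bar t_k)+O(\zeta w)+o(w).$$
On the initial pieces, whose total length is at most $\zeta x$, we have $u_\delta=O(w)$. Since $q_G(\bar t_k)|J_k|^3\sim\{I(G)/m\}^3$ uniformly in $k$,
$$K(u)\le w^2\Big\{\frac{I(G)^3}{24x^2}+C\zeta+o(1)\Big\}\quad\text{on }E_n.\tag{S11}$$

*Step 6: lower bound and conclusion.* Let $O$ be open with $I(O)<\infty$, and fix $j>I(O)$. By (A1), the set $O'=\{G\in O\cap\mathcal K_+:I(G)<j\}$ is open and nonempty. Thus $\pi(O')>0$. Put
$$B_n=\big\{(\lambda,G)\in\Theta:G\in O',\ K(u)\le w^2j^3/(24x^2)\big\}.$$
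For each $G\in O'$, apply (S10) and (S11) with $\zeta$ small enough. This gives $e^{(c_0x+\eta)v_n}\Pi(B_n\mid G)\to\infty$. By Fatou's lemma, $\Pi(B_n)\ge e^{-(c_0x+\eta)v_n}$ for large $n$. On the event (S5),
$$v_n^{-1}\log Z_n(O)\ge-c_0x-(1+\eta)\frac{j^3}{24x^2}-2\eta .$$
Optimize $x$ by (S4), and let $\eta\to0$ and $j\downarrow I(O)$. We obtain
$$v_n^{-1}\log Z_n(O)\ge-c_*I(O)+o_{\mathbb P}(1).\tag{S12}$$

Taking $F=O=\mathcal K$ in (S9) and (S12) gives $v_n^{-1}\log Z_n(\mathcal K)\to-c_*I_*$ in probability. Dividing by $Z_n(\mathcal K)$ proves both large deviation bounds.

By (S3) and (S5), $L_n\le-cn$ on $\{d(\lambda,\lambda^G)>\varepsilon\}$ with probability tending to one. Since $v_n=o(n)$, this set has vanishing posterior mass. The last assertion follows from compactness of $\mathcal K$, lower semicontinuity of $I$ and continuity of $G\mapsto\lambda^G$. ∎

### Proof of Proposition 7

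The map $\vartheta\mapsto G_\vartheta$ is continuous and injective from $[0,\bar\vartheta]$ into $\mathcal G^2$, and $g_\delta(u)=e^{\vartheta\{u_\delta-G_\vartheta(u)\}}$. With $H$ computed from $h^0$, equation (1) becomes $\lambda^\vartheta_\delta e^{\vartheta\Lambda^\vartheta_\delta}=h^0_\delta e^{\vartheta H}$. Hence
$$\lambda_\delta^\vartheta(t)=\frac{h^0_\delta(t)e^{\vartheta H(t)}}{1+\vartheta\int_0^th^0_\delta e^{\vartheta H}},\qquad(\log\lambda^\vartheta_\delta)'=(\log h^0_\delta)'+\vartheta(h^0_+-\lambda_\delta^\vartheta).$$
Under the assumptions, every logarithmic slope is positive, and it is strictly larger for $\vartheta>0$ than for $\vartheta=0$. Thus $\mathcal K_+=\mathcal K$ and $I$ is uniquely minimized at $\vartheta=0$. Theorem 6 gives the exponential bound.

Openness follows from the first formula and compactness of $[0,1]\times[0,\bar\vartheta]$. If $h^0_\delta=p_\delta h^0_+$ with constant $p_\delta\in(0,1)$, then
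$$h^0_+-\lambda^\vartheta_\delta=\frac{(1-p_\delta)h^0_+}{1-p_\delta+p_\delta e^{\vartheta H}}>0 .\qquad∎$$

### Proof of Proposition 8

Condition on $\tilde\lambda$ and $G$, and put $Z_\delta=\varepsilon^{-1}\log(h_\delta/\tilde\lambda_\delta)$. By (1),
$$Z_\delta(t)=W_\delta(t)+\varepsilon^{-1}\int_0^t\nabla a_\delta(\Lambda(s))\cdot\lambda(s)\,ds .$$
The differential equation of Section 2.1 expresses $\lambda$ as a nonanticipative functional of $h$, hence of $Z$. The drift is therefore defined for every continuous path $Z$, and is bounded along each path.

Stop the drift when its integrated square reaches $j$. Girsanov's theorem shows that the law of $Z$ and Wiener measure are equivalent on the set of paths not stopped before time one. These sets exhaust the path space as $j\to\infty$, so the two laws are equivalent.

Integrating over $\tilde\lambda$, the law of $h$ given $G$ is equivalent to the law $Q$ of $(\tilde\lambda_\delta e^{\varepsilon W_\delta})_\delta$, for every $G$. The joint law of $(G,h)$ is thus equivalent to $\pi\otimes Q$, which proves the first claim.

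The infinite sample determines $h$ and is conditionally independent of $G$ given $h$. By martingale convergence, $\Pi(G\in A\mid\mathcal D_n)\to\Pi(G\in A\mid h)>0$ almost surely under the joint law. Fubini's theorem gives the second claim. ∎
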